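# Christoffel sampling for nonlinear PDEs: a sharp threshold at the Sobolev exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many samples a nonlinearity costs in active learning for PDEs. For a linear equation and a trial space of dimension $n$, order $n$ well-chosen collocation points suffice. We show that this remains true, up to logarithms, for every trial space and every nondegenerate nonlinear operator of at most critical Sobolev growth. One sampling measure serves all such operators of a given order. It is obtained by applying the Hardy–Littlewood maximal operator to the square root of a generalized Christoffel function. The growth condition is sharp. For $-\Delta u+u+u^3=f$ on the $d$-dimensional torus with $\|f\|_2\le1$, the worst-case number of values of $f$ needed for a quasi-optimal residual is of order $n$ if $d\le6$ and of order $n^3$ if $d\ge7$. For every real power, and a small additive tolerance, we find the joint dependence on $n$ and the size of the data up to a squared logarithm. The lower bounds hold for all adaptive randomized algorithms.

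## 1 Introduction

Least-squares collocation approximates the solution of a PDE $Lu=f$ from values $f(x_1),\dots,f(x_m)$. Given an approximation space $\mathbb F$ and weights $w_i>0$, one computes
$$\hat u\in\operatorname*{argmin}_{u\in\mathbb F}\sum_{i=1}^m w_i|Lu(x_i)-f(x_i)|^2 .$$
Suppose that $\mathbb F$ is a subspace of dimension $n$. If $L$ is linear, this is regression in the subspace $L(\mathbb F)$, and $O(n)$ points suffice [7, 8]. If $L$ contains a term of degree $q$, then $L(\mathbb F)$ still has $n$ parameters, but its span can have dimension of order $n^q$. In this paper, we ask which of these two numbers is the sample complexity. Both occur, and the Sobolev embedding decides between them.

### 1.1 Motivations

Adcock, Cardenas and Dexter [2] developed a theory of active learning for arbitrary *linear* sampling operators, based on generalized Christoffel functions. One of their three applications is a physics-informed solver for Burgers' equation, whose sampling operator is nonlinear and hence outside their theory. They proceed by choosing points from the trial space alone, ignoring the differential operator. For several architectures this outperforms uniform sampling.

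Can a design that ignores the nonlinearity be provably good? The obvious arguments suggest that it cannot be cheap. Applying the linear theory to the span of $L(\mathbb F)$ requires order $n^q$ points. The same number is needed, in general, for active regression in $L^{2q}$ [20]. However, a PDE also controls derivatives of $u$, and these limit how many places the nonlinear term can concentrate in. We quantify this effect exactly.

### 1.2 Contributions

1. We prove a pointwise Sobolev inequality for generalized Christoffel functions. For *any* model class, it bounds the Christoffel function of every operator of at most critical growth in terms of that of a linear operator.
2. We extend the generalization bound of [2] for unions of subspaces to these nonlinear operators. The sample complexity is governed by the linear Christoffel constant. For polynomial operators on a subspace, $O(n)$ points suffice.
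3. For $-\Delta u+u+|u|^{q-1}u=f$, we determine the worst-case sample complexity up to a squared logarithm, for all $d$, $q$, $n$ and all data bounds $R\ge1$. For fixed $R$ it jumps from $n$ to $n^q$ once $q$ exceeds $d/(d-4)$.

Related work, and the sources of the tools we use, are discussed in Appendix A.

## 2 The framework and main results

### 2.1 Main definitions

Let $\mathbb X_0$ be a subspace of a real Hilbert space $\mathbb X$, and let $(D,\rho)$ be a $\sigma$-finite measure space. We write $\|\cdot\|_b$ for the norm of $L^b_\rho(D)$. Multimodal data are included by taking $D$ to be a disjoint union. For $\mathbb F\subseteq\mathbb X_0$ and $R>0$, set $\mathbb F_R=\{u\in\mathbb F:\|u\|_{\mathbb X}\le R\}$. We always assume that $0\in\mathbb F\ne\{0\}$.

**Definition 2.1 (Local sampling operator).** A map $L:\mathbb X_0\to L^2_\rho(D)$ is *$p$-local* if $Lu(x)=\Phi(x,J(x)u)$, where $J(x):\mathbb X_0\to\mathbb R^p$ is linear, $\Phi(x,\cdot)$ is continuous, and both are measurable in $x$.

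**Assumption 2.2 (Nondegeneracy).** There are constants $0<\alpha\le\beta<\infty$ such that, for all $u,v\in\mathbb X_0$ of norm at most $R$,
$$\alpha\|u-v\|_{\mathbb X}^2\le\|Lu-Lv\|_2^2\le\beta\|u-v\|_{\mathbb X}^2 .$$

**Definition 2.3 (Nonlinear Christoffel function).**
$$K_L(x)=\sup\left\{\frac{|Lu(x)-Lv(x)|^2}{\|u-v\|_{\mathbb X}^2}:\ u,v\in\mathbb F_R,\ u\ne v\right\}.$$

For linear $L$, these are the nondegeneracy condition of [2] and the generalized Christoffel function of $\mathbb F_R-\mathbb F_R$.

Given points $x_i$ and weights $w_i$, write $|g|_m^2=\sum_{i=1}^mw_i|g(x_i)|^2$. For data $y\in L^2_\rho(D)$ we consider
$$\hat u\in\operatorname*{argmin}_{u\in\mathbb F_R}|Lu-y|_m. \tag{1}$$
Let $W>0$ have integral $\tau<\infty$. *Sampling from $W$* means drawing the $x_i$ independently from $W\,d\rho/\tau$ and setting $w_i=\tau/(mW(x_i))$. In this case $\mathbb E|g|_m^2=\|g\|_2^2$.

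Our main case is that of differential operators. Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain with Lebesgue measure, $\mathbb X=H^s(D)$ with $s\in\mathbb N$, and $\mathbb X_0\subseteq C^s(\overline D)$. The subspace $\mathbb X_0$ may encode boundary conditions. Let $J(x)u=(\partial^au(x))_{|a|\le s}$, so that $\|u\|_{\mathbb X}^2=\int_D|J(x)u|^2dx$. Define
$$\theta_a=\max\{1-2(s-|a|)/d,\ 0\}.$$
In the borderline case $2(s-|a|)=d$, we instead let $\theta_a$ be any fixed number in $(0,1)$. Thus $\partial^a$ maps $H^s$ into $L^{2/\theta_a}$. For $z=(z_a)_{|a|\le s}$, put $[z]=1+\sum_{\theta_a>0}|z_a|^{1/\theta_a}$.

**Assumption 2.4 (At most critical growth).** For every $t>0$ there is a number $\omega(t)$ such that
$$|\Phi(x,z)-\Phi(x,z')|\le\omega(t)\sum_{|a|\le s}([z]+[z'])^{1-\theta_a}|z_a-z'_a|$$
for all $x$, and all $z,z'$ whose coordinates with $\theta_a=0$ are bounded by $t$.

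### 2.2 Summary of main results

Let $K$ be the generalized Christoffel function of $\mathbb F-\mathbb F$ for the *linear* operator $J$, and let $\kappa$ be its integral:
$$K(x)=\sup_{0\ne u\in\mathbb F-\mathbb F}\frac{|J(x)u|^2}{\|u\|_{\mathbb X}^2},\qquad \kappa=\int_DK\,dx .$$
Then $\kappa\ge1$. If $\mathbb F$ is a subspace with orthonormal basis $e_1,\dots,e_n$, then $K(x)\le\sum_j|J(x)e_j|^2$, so $\kappa\le n$. Extend $K$ by zero and set
$$G=1+\mathcal M\sqrt K,$$
where $\mathcal M$ is the centred Hardy–Littlewood maximal operator.

**Theorem 2.5.** *Suppose that Assumption 2.4 holds and $\kappa<\infty$. There is a constant $C$, depending only on $D$, $s$, $(\theta_a)$, $\omega$ and $R$, such that the following hold.*

*(i) For an arbitrary model class $\mathbb F$, we have $K_L\le CG^2$ and $\int_DG^2\le C\kappa$.*

*(ii) Suppose also that Assumption 2.2 holds and that $\mathbb F$ is a union of $N$ finite-dimensional subspaces. Let $0<\delta<1$, and sample*
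$$m\ge C\alpha^{-1}\kappa\left(\log^2(2+\kappa/\alpha)+\log(N/\delta)\right)$$
*points from $G^2$. If $y=Lu^*+e$, where $u^*\in\mathbb X_0$, $\|u^*\|_{\mathbb X}\le R$ and $e\in L^2(D)$, then*
$$\mathbb E\|u^*-\hat u\|_{\mathbb X}^2\le 34\,\frac\beta\alpha\inf_{v\in\mathbb F}\|u^*-v\|_{\mathbb X}^2+\frac{32}\alpha\|e\|_2^2+10R^2\delta. \tag{2}$$

*(iii) Suppose further that $N=1$ and that $\Phi(x,\cdot)$ is a polynomial of degree at most $q$. Then, with $C$ also depending on $q$, for every $m\ge C\alpha^{-1}\kappa$ there are $m$ random points and weights for which (2) holds with $\delta=0$.*

The measure in (ii) does not depend on $\Phi$ or $R$. So the nonlinearity may indeed be ignored when choosing points, provided the Christoffel function includes derivatives and is smoothed by $\mathcal M$.

We next show that the growth condition cannot be relaxed, whatever the algorithm. On $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, with $q>1$ real, let
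$$Lu=Au+|u|^{q-1}u,\qquad A=1-\Delta. \tag{3}$$
Fix $\Lambda\ge1$ and $0\le\epsilon\le1/2$. An algorithm is given $R$ and a subspace $\mathbb F\subset C^2(\mathbb T^d)$. It evaluates an unknown $f\in C(\mathbb T^d)$ with $\|f\|_2\le R$ at no more than $m$ points, which may be chosen randomly and adaptively. For each such $f$, it must return $\hat u\in\mathbb F$ satisfying
$$\|L\hat u-f\|_2\le\Lambda\min_{u\in\mathbb F}\|Lu-f\|_2+\epsilon R \tag{4}$$
with probability at least $3/4$. Let $m^\star(n,R)$ be the least $m$ for which this is possible for every $\mathbb F$ of dimension at most $n$. Define
$$\gamma=\frac{qd}{d+4q},\qquad Q(n,R)=\begin{cases}n+\min\{n^q,\ (R^{2-2/q}n)^\gamma\},&\gamma\le1,\\ n^q,&\gamma>1.\end{cases}$$
The condition $\gamma\le1$ is equivalent to $q(d-4)\le d$, that is, to $H^2\subset L^{2q}$.

**Theorem 2.6.** *Let $d\ge1$, $q>1$ and $R\ge1$.*

*(i) If $\epsilon>0$, then, with constants depending only on $d,q,\Lambda,\epsilon$,*
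$$Q(n,R)\lesssim m^\star(n,R)\lesssim Q(n,R)\log^2(2Q(n,R)).$$

*(ii) If $\epsilon=0$, $\Lambda\ge8$ and $q$ is an odd integer, then, with constants depending only on $d,q,\Lambda,R$,*
$$m^\star(n,R)\asymp\begin{cases}n,&q(d-4)\le d,\\ n^q,&q(d-4)>d.\end{cases}$$

For fixed $R$ there is no intermediate regime. The critical case, in which the embedding is not compact, lies on the linear side.

## 3 Examples

### 3.1 Polynomial nonlinearities

A monomial $\prod_i\partial^{a_i}u$ with a bounded coefficient satisfies Assumption 2.4 whenever $\sum_i\theta_{a_i}\le1$. To see this, change one factor at a time. For $s=2$, this covers $u^3$ and $u\,\partial_1u$ when $d\le6$, and $|\nabla u|^2$ when $d\le4$.

### 3.2 A semilinear elliptic equation

**Proposition 3.1.** *Let $D=(0,1)^d$, $\mathbb X_0=C^2(\mathbb T^d)$ and $\gamma\le1$. Then (3) satisfies Assumptions 2.2 and 2.4 for every $R>0$.*

Theorem 2.6 also describes the effect of large data in low dimensions. For the cubic equation in three dimensions,
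$$Q(n,R)=n+\min\{n^3,\ R^{4/5}n^{3/5}\}.$$
The nonlinearity costs at most a logarithmic factor while $R\le n^{1/2}$. Its full cost is reached at $R=n^3$.

### 3.3 Burgers' equation

We return to the equation studied in [2]. Let $D$ be the disjoint union of $D_1=(-1,1)\times(0,1)$ and $D_2=(-1,1)$. Let $\mathbb X_0$ consist of the functions in $C^2(\overline{D_1})$ that vanish at $x=\pm1$, with $\|u\|_{\mathbb X}=\|(u,u_x,u_{xx},u_t)\|_{L^2(D_1)}$. For $\nu>0$, set
$$Lu=u_t+uu_x-\nu u_{xx}\ \text{ on }D_1,\qquad Lu=u_x(\cdot,0)\ \text{ on }D_2 .$$
Unlike [2], we sample the derivative of the initial condition, in order to control this norm.

**Proposition 3.2.** *This operator is $4$-local and satisfies Assumption 2.2 for all $R,\nu>0$. If $\mathbb F$ is a subspace of dimension $n$, then $\int_DK_L\le(1+(1+\nu+2R)^2)\,n$.*

By Theorem 4.2 and Corollary 4.3 below, $O_{R,\nu}(n)$ points give (2) with $\delta=0$ for every such $\mathbb F$. An example is the span of $n$ fixed smooth network features, each multiplied by $1-x^2$.

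## 4 Theoretical analysis

We now state the results behind Theorems 2.5 and 2.6. All proofs are in Appendix B.

### 4.1 Sample complexity

In this subsection, $L$ is any $p$-local operator satisfying Assumption 2.2. The function $W\ge K_L$ is positive and has integral $\tau<\infty$.

**Theorem 4.1 (Local operators).** *Let $\mathbb F$ be a union of $N$ finite-dimensional subspaces, and let $0<\delta<1$. Sample $m$ points from $W$, where*
$$m\ge C\alpha^{-1}\tau\left(p\log^2(2m)+\log(N/\delta)\right)$$
*and $C$ is an absolute constant. Then for each $v\in\mathbb F_R$, with probability at least $1-\delta$,*
$$\|Lu-Lv\|_2^2\le2|Lu-Lv|_m^2+\alpha R^2\delta\qquad\text{for all }u\in\mathbb F_R. \tag{5}$$

**Theorem 4.2 (Polynomial operators).** *Let $\mathbb F$ be a finite-dimensional subspace on which each map $u\mapsto Lu(x)$ is a polynomial of degree at most $q$. If $m\ge C_{p,q}\alpha^{-1}\tau$, there are $m$ random points and weights with two properties. Almost surely, (5) holds with $\delta=0$ for all $v\in\mathbb F_R$. Moreover, $\mathbb E|g|_m^2\le\frac32\|g\|_2^2$ for every $g$.*

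**Corollary 4.3 (Generalization bound).** *Under the hypotheses of Theorem 4.1, the estimator (1) satisfies (2). Under those of Theorem 4.2, it satisfies (2) with $\delta=0$.*

### 4.2 Sobolev inequalities for Christoffel functions

It remains to estimate $\tau$. The key observation is that Hedberg's pointwise form of the Sobolev inequality [14] is monotone in $|Ju|$. It therefore survives a supremum over the model class.

**Lemma 4.4.** *In the setting of Section 2.2, there is a constant $C$, depending only on $D$, $s$ and $(\theta_a)$, such that $\int_DG^2\le C\kappa$ and*
$$|\partial^au(x)|\le C\,G(x)^{\theta_a}\|u\|_{\mathbb X}\qquad\text{for all }u\in\mathbb F-\mathbb F,\ x\in D,\ |a|\le s.$$

For the sharp dependence on $R$, we also use the control that the nonlinear term exerts on itself.

**Lemma 4.5.** *Let $\mathbb F\subset C^2(\mathbb T^d)$ be a subspace of dimension at most $n$, let $R\ge1$, and put*
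$$H(x)=\sup\{|u(x)|:\ u\in\mathbb F,\ \|Au\|_2\le2R,\ \|u\|_{2q}^q\le2R\}.$$
*Then $\int H^{2q}\le C_{d,q}R^2Q(n,R)$.*

### 4.3 Lower bounds

**Proposition 4.6.** *For $\Lambda\ge1$, $0\le\epsilon\le1/2$ and $R\ge1$, we have $m^\star(n,R)\ge c_{d,q,\Lambda}\,Q(n,R)$.*

The hard spaces are built from many disjoint bumps, in such a way that the nonlinear term can concentrate on any one of them. Shrinking the bumps suppresses the linear term precisely when $\gamma>1$.

## 5 Conclusions, limitations and future work

Christoffel sampling extends to nonlinear differential operators up to critical growth. For the equation (3), no method retains near-linear sample complexity beyond that point.

There are several limitations. First, we count samples and do not address the cost of the nonconvex minimization (1). Second, the constants in Theorem 2.5 depend on $R$ and on the stability of the equation, and they are large at small viscosity. Third, although Theorem 2.5(i) holds for every model class, our sampling theorems concern finite unions of subspaces. They do not cover the training of hidden layers in [2]. Finally, we do not know whether the squared logarithm in Theorem 2.6(i) can be removed, or whether its dependence on $R$ persists when $\epsilon=0$.

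## A Further literature and discussion

### A.1 Christoffel sampling and single-index models

The frameworks of [2, 3] allow nonlinear model classes but require linear measurements. Linghu and Wang [19] use the Christoffel function of the residual space of a linear PDE. Gruhlke, Nouy and Trunschke [12] draw new samples for each local linearization of a model class and prove convergence of the resulting descent method.

The closest results to Theorem 4.1 concern single-index models [11, 17]. They obtain near-linear sample complexity for a globally Lipschitz function of one linear form, with polynomial dependence on an additive tolerance. Theorem 4.1 allows several linear forms and a Lipschitz constant that varies with $x$. Its dependence on the tolerance is logarithmic, but it uses nondegeneracy, which those works do not assume. We are not aware of earlier work linking the sample complexity of collocation on general trial spaces to Sobolev criticality.

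### A.2 Orthonormal systems

Lemma 4.4 gives $\int\sup_u|\partial^au|^{2/\theta_a}\le C\kappa$ when $\theta_a>0$, the supremum being over normalized elements of $\mathbb F-\mathbb F$. For a subspace, and with $n$ in place of $\kappa$, this is a form of Lieb's inequality for orthonormal functions [18]. See [10] for a survey. We use the pointwise version because it identifies a sampling measure and requires no linear structure on $\mathbb F$.

### A.3 Sources of the tools

Lemmas B.1–B.3 adapt known techniques, and we prove them in the forms needed here. Lemma B.1 follows the mistake-bound approach to covering numbers [21]. Lemma B.2 uses level-set chaining as in [5, 13]. Kosov [15] proved related near-linear discretization bounds for $L^b$-norms using uniform convexity. Lemma B.3 is the barrier method of [4], randomized as in [8], with a weighted potential of the type used in [9]. Nearly orthogonal vectors were used for lower bounds in active $\ell_p$ regression in [20].

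## B Proofs of the theoretical results

The letter $C$ may change from line to line. All suprema of empirical processes below can be taken over countable subclasses.

### B.1 Three lemmas

Let $b\ge2$. We call a norm *$b$-convex* if it satisfies Clarkson's inequality
$$\left\|\tfrac{u+v}2\right\|^b+\left\|\tfrac{u-v}2\right\|^b\le\tfrac12\left(\|u\|^b+\|v\|^b\right).$$
Hilbert norms and $L^b$-norms are $b$-convex. So is the $\ell^b$-sum of two $b$-convex norms.

**Lemma B.1.** *Let $V$ be a finite-dimensional space with a $b$-convex norm. Let $\ell_1,\dots,\ell_m:V\to\mathbb R^p$ be linear contractions, and let $0<\zeta\le1$. The unit ball of $V$ has a partition into at most $\exp(C_b\,p\,\zeta^{-b}\log(2m/\zeta))$ cells such that $\max_i|\ell_i(u-u')|\le\zeta$ whenever $u,u'$ lie in the same cell.*

*Proof.* Let $\mathcal Y$ be a $\zeta/8$-net of the unit ball of $\mathbb R^p$ with $|\mathcal Y|\le(24/\zeta)^p$. Given $u$ in the unit ball, choose $y_i\in\mathcal Y$ with $|\ell_iu-y_i|\le\zeta/8$.

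Start with $v_0=0$ and no constraints. If $|\ell_i(v_k-u)|>\zeta/2$ for some $i$, add the constraint $|\ell_iv-y_i|\le\zeta/8$. Let $v_{k+1}$ be the unique element of least norm satisfying all constraints so far. Since $u$ is feasible, $\|v_k\|\le1$ for all $k$.

We have $|\ell_i(v_{k+1}-u)|\le\zeta/4$, so $\|v_{k+1}-v_k\|\ge\zeta/4$. The midpoint of $v_k$ and $v_{k+1}$ satisfies the first $k$ constraints, so its norm is at least $\|v_k\|$. Clarkson's inequality gives $\|v_{k+1}\|^b\ge\|v_k\|^b+2(\zeta/8)^b$. Hence the process stops within $(8/\zeta)^b$ steps.

The final element is determined by the list of pairs $(i,y_i)$, and there are at most $(1+m|\mathcal Y|)^{(8/\zeta)^b}$ such lists. Group together those $u$ with the same final element. ∎

**Lemma B.2.** *There are absolute constants $\eta_0,C_0>0$ with the following property. Let $\mu$ be a probability measure, and let $\mathcal H$ be a class of functions with values in a Euclidean space, satisfying $|h|\le1$ and $\int|h|^2d\mu\le\sigma^2$. Let $0<\eta\le\eta_0$ and $\Gamma\ge1$.*

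*Suppose that for all $x_1,\dots,x_m$ and all $t\in[1/(2m),1]$ there is a set of at most $e^{\Gamma/t^2}$ functions which contains, for each $h\in\mathcal H$, a function $g$ with*
$$|h(x_i)-g(x_i)|\le\eta\,(t+|h(x_i)|),\qquad i=1,\dots,m. \tag{6}$$
*Suppose also that $m\ge(\eta\sigma)^{-2}(\Gamma\log(2m)+\log(1/\delta))$. Then, for any fixed linear contraction $T$ and independent $x_i\sim\mu$, with probability at least $1-\delta$,*
$$Z_T:=\sup_{h\in\mathcal H}\Big|\frac1m\sum_i|Th(x_i)|^2-\int|Th|^2d\mu\Big|\le C_0\eta\sigma^2 .$$

*Proof.* Assume $\eta\le1/8$. Fix the points, write $h_i=h(x_i)$, and put $S=\sup_h\sum_i|h_i|^2$. Let $t_k=2^{-k}$ for $0\le k\le\lceil\log_2m\rceil$. For each $h$, choose $g^k$ satisfying (6) with $t=t_k$. Let $I_k$ be the set of $i$ for which $k$ is the first index with $|g_i^k|\ge t_k$.

By (6), $|g_i^k|\ge t_k$ implies $|h_i|\ge t_k/2$, while $|g_i^k|<t_k$ implies $|h_i|\le3t_k/2$. Hence, for $i\in I_k$,
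$$t_k/2\le|h_i|\le3t_k,\qquad|g_i^k|\le2|h_i|,\qquad\big||Th_i|^2-|Tg_i^k|^2\big|\le9\eta|h_i|^2 .$$
The indices lying in no $I_k$ contribute at most $3$ to $\sum_i|h_i|^2$.

The vector $\xi^k=(|Tg_i^k|^2\mathbf 1_{i\in I_k})_i$ satisfies $|\xi^k|^2\le144\,t_k^2\sum_{i\in I_k}|h_i|^2$. It is determined by $g^0,\dots,g^k$, so it takes at most $e^{2\Gamma/t_k^2}$ values as $h$ varies. Let $\varepsilon$ be a vector of independent random signs. Let $Y_k$ be the maximum of $|\langle\varepsilon,\xi\rangle|/|\xi|$ over the nonzero values $\xi$, with $Y_k=0$ if there are none. The subgaussian maximal inequality gives $\mathbb EY_k^2\le C\Gamma/t_k^2$.

Since the $I_k$ are disjoint, Cauchy–Schwarz yields
$$\sup_h\Big|\sum_i\varepsilon_i|Th_i|^2\Big|\le9\eta S+3+12\sqrt S\Big(\sum_kt_k^2Y_k^2\Big)^{1/2}.$$
The expectation over $\varepsilon$ is at most $C(\eta S+\eta^{-1}\Gamma\log(2m))\le C\eta(S+m\sigma^2)$.

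Now $S\le m(\sigma^2+Z_I)$, where $I$ is the identity. Symmetrization therefore gives $\mathbb EZ_T\le C\eta(\sigma^2+\mathbb EZ_I)$. Taking $T=I$ and $\eta_0$ small shows that $\mathbb EZ_I\le\sigma^2$. Thus $\mathbb EZ_T\le C\eta\sigma^2$ for every $T$.

The functions $|Th|^2$ take values in $[0,1]$ and have variance at most $\sigma^2$. By Bousquet's inequality [6], with probability at least $1-\delta$,
$$Z_T\le2\,\mathbb EZ_T+\sigma\sqrt{2\log(1/\delta)/m}+2\log(1/\delta)/m .$$
The condition on $m$ completes the proof. ∎

**Lemma B.3.** *Let $\phi:D\to\mathbb R^k$ satisfy $0<T:=\int|\phi|^2d\rho<\infty$, and let $m\ge4T$. There are $m$ random points and weights such that $\mathbb E|g|_m^2\le\frac32\|g\|_2^2$ for all $g$ and, almost surely,*
$$|\phi^\top z|_m^2\ge\|\phi^\top z\|_2^2-|z|^2\qquad\text{for all }z\in\mathbb R^k .$$

*Proof.* Let $\Sigma=\int\phi\phi^\top d\rho$. Starting from $B=I$, we maintain $B\succ0$ and $\operatorname{tr}(\Sigma B^{-1})=T$. These imply $\Sigma\preceq TB$. So $Z=(B-\Sigma/m)^{-1}$ satisfies $B^{-1}\preceq Z\preceq\frac43B^{-1}$, and
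$$0<\Theta:=\operatorname{tr}(\Sigma Z)-T=\tfrac1m\operatorname{tr}(\Sigma Z\Sigma B^{-1})\le\tfrac1m\operatorname{tr}(\Sigma Z\Sigma Z).$$
Put $\psi=\Theta^{-1}\phi^\top Z\Sigma Z\phi-\phi^\top Z\phi$. Then $\int\psi\,d\rho\ge m-\frac43T\ge\frac23m$.

Draw $x$ with density proportional to $\max\{\psi,0\}$ and set $w=1/\psi(x)$. Replace $B$ by $B-\Sigma/m+w\phi(x)\phi(x)^\top\succ0$. By the Sherman–Morrison formula, the new value of $\operatorname{tr}(\Sigma B^{-1})$ is
$$\operatorname{tr}(\Sigma Z)-\frac{\phi(x)^\top Z\Sigma Z\phi(x)}{\psi(x)+\phi(x)^\top Z\phi(x)}=\operatorname{tr}(\Sigma Z)-\Theta=T .$$
Conditionally on the previous steps, $\mathbb E\,w|g(x)|^2\le\frac3{2m}\|g\|_2^2$. After $m$ steps we have $I-\Sigma+\sum_iw_i\phi(x_i)\phi(x_i)^\top\succ0$, as required. ∎

### B.2 Sample complexity

We first record how locality is used. Let $V\subseteq\mathbb F$ be a finite-dimensional subspace. Let $P_x$ be the orthogonal projection of $V$ onto the orthogonal complement of $V\cap\ker J(x)$ in $V$. It has rank at most $p$, it maps $V_R$ into itself, and $Lu(x)=L(P_xu)(x)$. Therefore
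$$|Lu(x)-Lu'(x)|\le\sqrt{W(x)}\,\|P_x(u-u')\|_{\mathbb X},\qquad u,u'\in V_R. \tag{7}$$

*Proof of Theorem 4.1.* Assumption 2.2 gives $\alpha\le\tau$, and the condition on $m$ gives $\tau/\alpha\le m$. Put
$$r_k=2^kR\sqrt\delta,\qquad k_1=\lceil\log_2(2\sqrt{m/\delta})\rceil\le2m/\delta.$$
For all $u\in\mathbb F_R$ we have $\|Lu-Lv\|_2^2\le4R^2\tau\le\alpha r_{k_1}^2$.

Fix one of the $N$ subspaces $V$ and an index $1\le k\le k_1$. Consider the functions
$$h_u=\frac{Lu-Lv}{r_k\sqrt W},\qquad u\in V_R,\quad\|Lu-Lv\|_2^2\le\alpha r_k^2 .$$
These $u$ satisfy $\|u-v\|_{\mathbb X}\le r_k$, so $|h_u|\le1$. With $d\mu=W\,d\rho/\tau$, we also have $\int h_u^2\,d\mu\le\sigma^2:=\alpha/\tau$.

The same $u$ lie in the ball of $V$ of radius $r_k$ centred at the orthogonal projection of $v$. Let $\eta=\min\{\eta_0,1/(8C_0)\}$. Apply Lemma B.1 to this ball, rescaled, with $b=2$, $\ell_i=P_{x_i}$ and $\zeta=\eta t$. Choose one admissible $u$ from each cell that contains one. By (7), this verifies (6) with $\Gamma=Cp\log(2m)$.

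Apply Lemma B.2 with failure probability $\delta^2/(2mN)$, and take a union bound over $V$ and $k$. With probability at least $1-\delta$, for all $u\in\mathbb F_R$ and $1\le k\le k_1$,
$$\|Lu-Lv\|_2^2\le\alpha r_k^2\quad\Longrightarrow\quad|Lu-Lv|_m^2\ge\|Lu-Lv\|_2^2-\tfrac18\alpha r_k^2 .$$
If $\|Lu-Lv\|_2^2\le\alpha r_0^2$, then (5) is trivial. Otherwise choose $k$ with $\alpha r_{k-1}^2<\|Lu-Lv\|_2^2\le\alpha r_k^2$, and use $r_k^2/8=r_{k-1}^2/2$. ∎

*Proof of Theorem 4.2.* Identify $\mathbb F$ isometrically with $\mathbb R^n$, and write
$$Lu(x)=\sum_{k=0}^q\langle T_k(x),(u/R)^{\otimes k}\rangle$$
with symmetric tensors $T_k(x)$. This polynomial depends only on $P_xu$, so $T_k(x)\in(\operatorname{ran}P_x)^{\otimes k}$.

Consider polynomials of degree at most $q$ in at most $p$ variables, without constant term. On this space, both $(\sum_k|T_k|^2)^{1/2}$ and the Lipschitz constant on the unit ball are norms. By their equivalence,
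$$\sum_{k=1}^q|T_k(x)|^2\le C_{p,q}R^2W(x).$$

Let $\lambda^2=2q^3/(\alpha R^2)$ and $\phi=\lambda(T_1,\dots,T_q)$, so that $\int|\phi|^2d\rho\le C_{p,q}\tau/\alpha$. For $u,v\in\mathbb F_R$ we have $Lu-Lv=\phi^\top z$, where
$$z=\lambda^{-1}\big((u/R)^{\otimes k}-(v/R)^{\otimes k}\big)_{k=1}^q,\qquad|z|^2\le\frac{q^3\|u-v\|_{\mathbb X}^2}{\lambda^2R^2}\le\tfrac12\|Lu-Lv\|_2^2 .$$
Lemma B.3 now gives the result. ∎

*Proof of Corollary 4.3.* Let $v\in\mathbb F$ be a closest point to $u^*$. It is an orthogonal projection of $u^*$, so $v\in\mathbb F_R$. By (1), $|L\hat u-Lv|_m\le2|Lv-y|_m$. Whenever (5) holds, it follows that
$$\alpha\|\hat u-v\|_{\mathbb X}^2\le\|L\hat u-Lv\|_2^2\le8|Lv-y|_m^2+\alpha R^2\delta. \tag{8}$$
In any case $\|\hat u-v\|_{\mathbb X}\le2R$. Under Theorem 4.1 we therefore have
$$\mathbb E\|\hat u-v\|_{\mathbb X}^2\le8\alpha^{-1}\|Lv-y\|_2^2+5R^2\delta .$$
Now (2) follows from $\|Lv-y\|_2^2\le2\beta\|u^*-v\|_{\mathbb X}^2+2\|e\|_2^2$ and $\|u^*-\hat u\|_{\mathbb X}^2\le2\|u^*-v\|_{\mathbb X}^2+2\|\hat u-v\|_{\mathbb X}^2$.

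Under Theorem 4.2 we obtain instead $\mathbb E\|\hat u-v\|_{\mathbb X}^2\le12\alpha^{-1}\|Lv-y\|_2^2$. Here $\mathbb F$ is a subspace, so $\|u^*-\hat u\|_{\mathbb X}^2=\|u^*-v\|_{\mathbb X}^2+\|\hat u-v\|_{\mathbb X}^2$. This gives (2) with $\delta=0$. ∎

### B.3 Christoffel functions

*Proof of Lemma 4.4.* The integral bound follows from the $L^2$-boundedness of $\mathcal M$ and $\kappa\ge1$.

Let $u\ne0$, and let $g(x)=|J(x)u|$, extended by zero. Since $g\le\|u\|_{\mathbb X}\sqrt K$ and $\|g\|_2=\|u\|_{\mathbb X}$, it suffices to prove
$$|\partial^au(x)|\le C\,(\mathcal Mg(x))^{\theta_a}\|g\|_2^{1-\theta_a}. \tag{9}$$
If $|a|=s$, this holds because $g\le\mathcal Mg$ at points of continuity.

Let $\sigma=s-|a|\ge1$. Taylor's formula, averaged over an interior cone [1, Lemma 4.15], gives
$$|\partial^au(x)|\le C\int_Dg(x')\left(1+|x-x'|^{\sigma-d}\right)dx' .$$
If $\sigma>d/2$, then (9) follows from Cauchy–Schwarz.

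Otherwise put $\sigma'=d(1-\theta_a)/2$, so that $0<\sigma'<d/2$ and $\sigma'\le\sigma$. As $D$ is bounded, the kernel is at most $C|x-x'|^{\sigma'-d}$. Split the integral at radius $r$. Using dyadic annuli inside and Cauchy–Schwarz outside, we obtain
$$|\partial^au(x)|\le C\left(r^{\sigma'}\mathcal Mg(x)+r^{\sigma'-d/2}\|g\|_2\right).$$
The choice $r^{d/2}=\|g\|_2/\mathcal Mg(x)$ gives (9). ∎

*Proof of Lemma 4.5.* We may assume that $\dim\mathbb F=n$, since $Q$ increases with $n$.

By Lewis' theorem [16], $\mathbb F$ has a basis $(e_j)$ with $\int E^{2q-2}e_ie_j=\delta_{ij}$, where $E=(\sum_je_j^2)^{1/2}$. In particular $\int E^{2q}=n$. For $u=\sum_jc_je_j$ we have $|u|\le|c|E$, and Hölder's inequality gives $|c|^2=\int E^{2q-2}u^2\le n^{1-1/q}\|u\|_{2q}^2$. Thus $H^{2q}\le4R^2n^{q-1}E^{2q}$, and
$$\int H^{2q}\le4R^2n^q .$$

Now let $\gamma\le1$. Put $K_\Delta(x)=\sup\{|\Delta u(x)|^2:u\in\mathbb F,\ \|Au\|_2\le1\}$. Since $\|\Delta u\|_2\le\|Au\|_2$, expansion in an orthonormal basis for the norm $\|Au\|_2$ gives $\int K_\Delta\le n$. Let $G_\Delta=1+\mathcal M\sqrt{K_\Delta}$, where $\mathcal M$ acts on the periodic extension with radii at most $1$. Then $\int G_\Delta^2\le Cn$.

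The derivative in $r$ of the mean of $u$ over $\partial B(x,r)$ equals $r/d$ times the mean of $\Delta u$ over $B(x,r)$. So, for $0<r\le1$, the value $u(x)$ differs from the mean of $u$ over $B(x,r)$ by at most $r^2\mathcal M(\Delta u)(x)$. Bounding that mean by Hölder's inequality, we get
$$H(x)\le C\left(r^2RG_\Delta(x)+r^{-d/(2q)}R^{1/q}\right).$$
The two terms agree when $r=(R^{1-1/q}G_\Delta(x))^{-2q/(d+4q)}\le1$. Hence $H^{2q}\le CR^2(R^{2-2/q}G_\Delta^2)^\gamma$. Since $\gamma\le1$, Jensen's inequality gives $\int H^{2q}\le CR^2(R^{2-2/q}n)^\gamma$. ∎

### B.4 The lower bound

*Proof of Proposition 4.6.* Suppose that $f_1,\dots,f_k$ are continuous, have disjoint supports, and satisfy
$$\|f_j\|_2=R,\qquad\min_{u\in\mathbb F}\|Lu-f_j\|_2\le R/(4\Lambda). \tag{10}$$
We claim that any successful algorithm for $\mathbb F$ needs $m\ge k/2$.

Since $L$ is odd, (10) also holds for $-f_j$. By (4), success on $\pm f_j$ implies $\|L\hat u\mp f_j\|_2\le3R/4$, so no output succeeds on both. Let $\pi_j$ be the probability that the algorithm, run on $f=0$, queries the support of $f_j$. When it does not, the same random seed produces the same output on $f_j$ and on $-f_j$. The two failure probabilities therefore sum to at least $1-\pi_j$. Hence $\pi_j\ge1/2$ and $m\ge\sum_j\pi_j\ge k/2$.

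First take $\mathbb F$ to be the span of $n$ smooth bumps $u_j$ with disjoint supports, scaled so that $f_j=Lu_j$ has norm $R$. This gives $m^\star\ge n/2$.

For the remaining bound, let $k\ge n$ and draw $2k$ independent uniform vectors $z_j\in\{\pm n^{-1/2}\}^n$. For $l\ne j$ we have $\mathbb E\langle z_j,z_l\rangle^2=1/n$, and Khintchine's inequality gives $\mathbb E|\langle z_j,z_l\rangle|^{2q}\le C_qn^{-q}$. By Markov's inequality, each $j$ satisfies
$$\sum_{l\ne j}\langle z_j,z_l\rangle^2\le\frac{8k}n,\qquad\sum_{l\ne j}|\langle z_j,z_l\rangle|^{2q}\le\frac{8C_qk}{n^q} \tag{11}$$
with probability at least $1/2$. Some realization has $k$ such indices. Keep these, relabel them $1,\dots,k$, and discard the rest.

Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\|\varphi\|_{2q}=1$. For $0<h\le1/\lceil k^{1/d}\rceil$, choose $k$ disjoint cubes $\xi_l+(0,h)^d$ in the unit cube. Set
$$\varphi_l=R^{1/q}h^{-d/(2q)}\varphi\big((\cdot-\xi_l)/h\big),\qquad\mathbb F=\Big\{\sum_l\langle c,z_l\rangle\varphi_l:\ c\in\mathbb R^n\Big\}.$$
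Let $f_j=|\varphi_j|^{q-1}\varphi_j$ and $u_j=\sum_l\langle z_j,z_l\rangle\varphi_l\in\mathbb F$. Then $\|f_j\|_2=R$. From (11) and the identity $d-4-d/q=d(1-1/\gamma)$, we obtain
$$\big\||u_j|^{q-1}u_j-f_j\big\|_2^2\le\frac{8C_qk}{n^q}R^2,\qquad\|Au_j\|_2^2\le C\,\frac kn\,R^{2/q}h^{d(1-1/\gamma)} .$$
Condition (10) holds once both right-hand sides are at most $(R/(8\Lambda))^2$.

For the first, it suffices that $k\le cn^q$, where $c=c_{d,q,\Lambda}>0$ is small. If $\gamma>1$, the second tends to zero with $h$, and no further condition is needed. If $\gamma\le1$, take $h=1/\lceil k^{1/d}\rceil$. The second is then at most $CR^{2/q}k^{1/\gamma}/n$, so it suffices that $k\le c(R^{2-2/q}n)^\gamma$.

Let $k$ be the largest integer satisfying these upper bounds. If $k\ge n$, then $m^\star\ge k/2\gtrsim Q(n,R)$. If $k<n$, then $Q(n,R)\lesssim n\le2m^\star$. ∎

### B.5 The examples

We first note a consequence of Lemma 4.4. Suppose that Assumption 2.4 holds and $u,v\in\mathbb F_R$. Since $0\in\mathbb F$, the functions $u$, $v$ and $u-v$ lie in $\mathbb F-\mathbb F$. The coordinates of $J(x)u$ and $J(x)v$ with $\theta_a=0$ are therefore bounded by $CR$, and $[J(x)u]+[J(x)v]\le C_RG(x)$. Thus
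$$|Lu(x)-Lv(x)|\le C_R\sum_aG(x)^{1-\theta_a}G(x)^{\theta_a}\|u-v\|_{\mathbb X}\le C_RG(x)\|u-v\|_{\mathbb X}. \tag{12}$$
The class $\{0,u,v\}$ has $\kappa\le3$. Applying (12) to it shows that the upper bound in Assumption 2.2 is automatic.

*Proof of Proposition 3.1.* If $d=4$, choose $\theta_0=1/q$. In all cases $q\theta_0\le1$, and Assumption 2.4 follows from the mean value theorem. It remains to prove the lower bound in Assumption 2.2.

Let $u,v$ have norm at most $R$, and put $w=u-v$ and $g=Lu-Lv$. Then $(A+V)w=g$, where $V=q\int_0^1|v+tw|^{q-1}dt$ is bounded and nonnegative. The embedding $H^2\subset L^{2q}$ gives $\|V\|_{2q/(q-1)}\le C_R$.

Let $z=A^{-1}|g|\ge0$. Then $(A+V)(z\pm w)=|g|\pm g+Vz\ge0$. Testing with the negative part of $z\pm w$ shows that $|w|\le z$. Hence $\|w\|_{2q}\le\|z\|_{2q}\le C\|g\|_2$. By Hölder's inequality,
$$\|Aw\|_2\le\|g\|_2+\|Vw\|_2\le C_R\|g\|_2 .$$
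Finally, $\|Aw\|_2\asymp\|w\|_{\mathbb X}$ for periodic $w$. ∎

*Proof of Proposition 3.2.* Locality is clear. Write $\|\cdot\|$ for the norm of $L^2(-1,1)$. For $w\in\mathbb X_0$ we have $\frac d{dt}\|w_x\|^2=-2\langle w_t,w_{xx}\rangle$. Together with the boundary condition, this gives
$$\sup_x|w(x,t)|\le\|w_x(\cdot,t)\|\le\|w\|_{\mathbb X}\qquad\text{for all }t. \tag{13}$$

Let $u,v$ have norm at most $R$, and put $w=u-v$. On $D_1$,
$$g:=Lu-Lv=w_t-\nu w_{xx}+uw_x+v_xw .$$
By (13),
$$|g|\le|w_t|+\nu|w_{xx}|+R|w_x|+|v_x|\,\|w\|_{\mathbb X}.$$
This and (13) give the upper bound in Assumption 2.2.

Let $(e_j)$ be an orthonormal basis of $\mathbb F$, and write $Je=(e,e_x,e_{xx},e_t)$. The last display also gives $K_L\le(1+\nu+2R)^2\sum_j|Je_j|^2$ on $D_1$. On $D_2$ we have $K_L=\sum_j|\partial_xe_j(\cdot,0)|^2$. Integrating and using (13) yields the bound on $\int K_L$.

For the lower bound in Assumption 2.2, square the identity $w_t-\nu w_{xx}=g-uw_x-v_xw$ and integrate in $x$. By (13),
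$$\|w_t\|^2+\nu^2\|w_{xx}\|^2+\nu\frac d{dt}\|w_x\|^2\le2\|g\|^2+8R^2\|w_x\|^2 .$$
Gronwall's inequality bounds $\sup_t\|w_x\|^2$ by $C_{R,\nu}(\|w_x(\cdot,0)\|^2+\int_0^1\|g\|^2dt)$. Integrating the last display in $t$, and using (13) once more, gives a bound of the same form for $\|w\|_{\mathbb X}^2$. ∎

### B.6 The main results

*Proof of Theorem 2.5.* Part (i) follows from (12) and Lemma 4.4. For the other parts take $W=CG^2$, so that $\tau\le C\kappa$. For $t\ge1$, the inequality $m\ge t\log^2(2m)$ holds whenever $m\ge Ct\log^2(2t)$. Hence (ii) follows from Theorem 4.1 and Corollary 4.3. Part (iii) follows from Theorem 4.2 and Corollary 4.3. ∎

*Proof of Theorem 2.6.* Both lower bounds follow from Proposition 4.6.

For the upper bounds, integration by parts gives $\langle Au,|u|^{q-1}u\rangle\ge0$. Therefore
$$\|Lu\|_2^2\ge\|Au\|_2^2+\|u\|_{2q}^{2q}. \tag{14}$$
The set $\mathbb U=\{u\in\mathbb F:\|Lu\|_2\le2R\}$ is thus compact. Comparison with $u=0$ shows that it contains a minimizer $v$ of $\|Lu-f\|_2$ over $\mathbb F$. Write $\mathrm{OPT}=\|Lv-f\|_2$.

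*Part (i).* Let $K_A(x)=\sup\{|Au(x)|^2:u\in\mathbb F,\ \|Au\|_2\le1\}$, which has integral at most $n$. With $H$ as in Lemma 4.5, we sample from
$$W=1+K_A+H^{2q}/(4R^2),\qquad\tau=\int W\le CQ(n,R).$$
By (14), every $u\in\mathbb U$ satisfies $|Au|^2+|u|^{2q}\le4R^2W$, and hence $|Lu|\le3R\sqrt W$.

Put $B=24/\epsilon^2$, and let $\tilde f$ equal $f$ where $|f|\le BR\sqrt W$ and $0$ elsewhere. The algorithm returns a minimizer $\hat u$ of $|Lu-\tilde f|_m$ over $\mathbb U$. Where $f\ne\tilde f$ we have $|Lu|\le3|f|/B$. Hence, for $u\in\mathbb U$,
$$\Big|\|Lu-f\|_2^2-\|Lu-\tilde f\|_2^2-\|f-\tilde f\|_2^2\Big|=2|\langle Lu,f-\tilde f\rangle|\le\frac{6R^2}B=\frac{\epsilon^2R^2}4. \tag{15}$$

We apply Lemma B.2 to $d\mu=W\,dx/\tau$ and
$$h_u=\frac{(Au,\ |u|^{q-1}u,\ \tilde f)}{2BR\sqrt W}\quad(u\in\mathbb U),\qquad Tz=\tfrac12(z_1+z_2-z_3).$$
Here $|h_u|\le1$ and $\int|h_u|^2d\mu\le\sigma^2:=1/\tau$. Set $\eta=\min\{\eta_0,\epsilon^2/(64B^2C_0)\}$. To verify (6), we use Lemma B.1 twice.

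The first coordinate of $h_u(x_i)$ is a linear contraction for the Hilbert norm $\|Au\|_2/(2R)$. Partition $\mathbb U$ so that this coordinate varies by at most $\eta t/2$ on each cell.

The second coordinate is $|\ell_iu|^{q-1}\ell_iu$, where $\ell_iu=u(x_i)/(2BR\sqrt{W(x_i)})^{1/q}$. By the definition of $H$, each $\ell_i$ is a contraction for the $2q$-convex norm
$$\left(\frac{\|Au\|_2^{2q}}{(2R)^{2q}}+\frac{\|u\|_{2q}^{2q}}{(2R)^2}\right)^{1/(2q)}.$$
By (14), the unit ball of this norm contains $\mathbb U$. Partition it with $\zeta=2^{-q}q^{-1}\eta t^{1/q}$. For real $\xi,\xi'$ with $|\xi-\xi'|\le\zeta$,
$$\big||\xi|^{q-1}\xi-|\xi'|^{q-1}\xi'\big|\le q\zeta(|\xi|+\zeta)^{q-1}\le2^{-q}\eta\,(|\xi|+t^{1/q})^q\le\tfrac\eta2(|\xi|^q+t).$$

The third coordinate does not depend on $u$. Representatives of the common refinement of the two partitions therefore satisfy (6). Since $\zeta^{-2q}=C_{q,\epsilon}t^{-2}$, we may take $\Gamma=C_{q,\epsilon}\log(2m)$.

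Thus $m\ge C_{q,\epsilon}\tau\log^2(2\tau)$ points ensure, with probability at least $3/4$, that
$$\sup_{u\in\mathbb U}\Big||Lu-\tilde f|_m^2-\|Lu-\tilde f\|_2^2\Big|\le16B^2R^2C_0\eta\le\frac{\epsilon^2R^2}4 .$$
Applying this and (15) to both $\hat u$ and $v$ gives $\|L\hat u-f\|_2^2\le\mathrm{OPT}^2+\epsilon^2R^2$. This implies (4).

*Part (ii).* By (14), $\mathbb U\subseteq\mathbb F_{R'}$ for some $R'=C_dR$. We construct points and weights such that $\mathbb E|g|_m^2\le\frac32\|g\|_2^2$ for all $g$ and, almost surely,
$$\|Lu-Lu'\|_2^2\le2|Lu-Lu'|_m^2\qquad\text{for all }u,u'\in\mathbb F_{R'}.$$

If $\gamma\le1$, then Proposition 3.1, Theorem 2.5(i) and Theorem 4.2 provide them with $m\le C_{d,q,R}\,n$.

If $\gamma>1$, note that the span of $L(\mathbb F)$ has dimension at most $n+n^q$, since $q$ is an odd integer. Apply Lemma B.3 with $\phi$ equal to $\sqrt2$ times an orthonormal basis of this span. This provides them with $m\le8(n+n^q)$.

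In either case, let $\hat u$ minimize $|Lu-f|_m$ over $\mathbb F_{R'}$. Then $|L\hat u-Lv|_m\le2|Lv-f|_m$, so $\mathbb E\|L\hat u-Lv\|_2^2\le12\,\mathrm{OPT}^2$. By Markov's inequality, with probability at least $3/4$,
$$\|L\hat u-f\|_2\le(1+\sqrt{48})\,\mathrm{OPT}\le8\,\mathrm{OPT}.\qquad∎$$
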